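\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\bar F}
\newcommand{\m}{\mathrm{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{No-Trade Bounds in Vertical Markets with Independent Sources of Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Motivation:} A supplier who sets a wholesale price before a linear demand is realized may sell nothing. Leonardos, Melolidakis and Koki showed that, at the optimal price, this has probability at most $1-e^{-1}$ if the demand level has \emph{decreasing mean residual demand} (DMRD). The DMRD property can be lost as soon as two independent sources of demand are added.
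\textbf{Academic/practical relevance:} We ask whether the guarantee is lost with it, and what happens when the sources themselves are not DMRD.
\textbf{Methodology:} We call the largest increase of a mean residual demand function its \emph{rebound}. For sums of independent integrable random variables with finite rebounds, we prove a tail inequality in which only the largest individual rebound $\delta$ appears.
\textbf{Results:} Consider any number of independent nonnegative sources with total mean $\mu>0$, and a supplier with zero marginal cost. At every optimal price, trade has probability at least $e^{-1}(1+\delta/\mu)^{-2}$ if $\delta\le\mu$, and at least $\frac{\mu^2}{4\delta^2}e^{-\mu/\delta}$ otherwise. Both bounds are attained. In particular, the no-trade bound $1-e^{-1}$ holds for all sums of independent DMRD sources. The same inequality shows that a sum of independent real random variables with rebounds at most $\delta>0$ exceeds its mean minus $\delta$ with probability at least $e^{-1}$. This is a common generalization of the $1/e$ inequalities of Gr\"unbaum and of Feige.
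\textbf{Managerial implications:} When the sources are independent, the risk of no trade can be bounded from the mean and rebound of each source, without computing the distribution of total demand.

\medskip
\noindent\emph{Keywords:} Monopoly Pricing, Demand Aggregation, Mean Residual Demand, Probability of No-Trade, Small Deviations

\noindent\emph{MSC:} 91B24, 60E15, 90B25
\end{abstract}

\section{Introduction}\label{sec:intro}

The demand that a supplier faces is usually a sum. An established clientele is joined by a new region or sales channel, and each comes with its own forecast. The conditions under which pricing theory gives guarantees, however, concern the distribution of total demand. Such a condition may hold for every source and still fail for the total.

This difficulty arises in the vertical market of \citet{LMK}. Their Theorem 5.1 states that, if demand has decreasing mean residual demand (DMRD), then the probability of no trade at the supplier's optimal price is at most $1-e^{-1}$. Their Theorems 4.3 and 4.5 study the addition of an independent source of demand, and they observe that the enlarged market may fall outside their classes of distributions. Their efficiency guarantee therefore does not cover the markets produced by their comparative statics. We ask whether it holds there nevertheless. \emph{Can aggregation push the probability of no trade above $1-e^{-1}$? If each source violates the DMRD property a little, do the violations accumulate?}

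\paragraph{Model}
A supplier with zero marginal cost posts a price $r$. The retailers then learn the demand level $\alpha$ and order a quantity proportional to $(\alpha-r)_+$. We take $\alpha=X_1+\dots+X_n$, with independent nonnegative sources and mean $\mu>0$. The \emph{mean residual demand} (MRD) function of a source $X$ is $\m_X(r)=\E(X-r\mid X>r)$. We measure its departure from monotonicity by the \emph{rebound} $\delta(X)=\sup_{s\le r}\{\m_X(r)-\m_X(s)\}$, which we assume to be finite. DMRD sources are those with rebound zero.

\paragraph{Results}
The answer to both questions is no. Let $\theta=\max_i\delta(X_i)/\mu$. Theorem~\ref{thm:notrade} shows that every optimal price $r^*$ satisfies
\begin{equation}\label{eq:beta}
P(\alpha>r^*)\ \ge\ \beta(\theta):=
\begin{cases}
\dfrac{e^{-1}}{(1+\theta)^2}, & 0\le\theta\le1,\\[3mm]
\dfrac{e^{-1/\theta}}{4\theta^2}, & \theta\ge1.
\end{cases}
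\end{equation}
The bound is attained for every $\theta$. It does not depend on the number of sources, and the rebounds enter through their maximum rather than their sum. For $\theta=0$, it extends the bound $1-e^{-1}$ to all sums of independent DMRD sources.

The main step is Theorem~\ref{thm:main}. It identifies an averaged form of the condition $\delta(X)\le\delta$ which is preserved, with the same $\delta$, when an independent source of rebound at most $\delta$ is added. This step does not use nonnegativity, and it has a consequence outside pricing. If $S$ is a sum of independent integrable random variables with rebounds at most $\delta>0$, then
\begin{equation}\label{eq:small}
P(S>\E S-c\delta)\ \ge\ ce^{-c}\qquad\text{for } 0<c\le1,
\end{equation}
and the constant is best possible for each $c$ (Theorem~\ref{thm:small}).

\subsection{Related Literature}\label{sub:literature}

The fixed point equation $r^*=\m_\alpha(r^*)$ and the no-trade bound for a single DMRD source are due to \citet{LMK}. The larger class with decreasing \emph{generalized} MRD (DGMRD), for which $\m(r)/r$ is non-increasing, is studied by \citet{LM}. In reliability theory, the MRD is called the mean residual life. The increasing failure rate (IFR) class is closed under convolution \citep{BMP} and is contained in the DMRD class, so our first question is immediate for IFR sources. The DMRD class is not closed under convolution \citep{Bon}. Hence the sharp tail bounds for a single DMRD variable \citep{SD} cannot be applied to sums. Our use of an averaged property is analogous to the passage from IFR to IFR in average, a class whose closure was proved by \citet{BS}.

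Inequality \eqref{eq:small} joins two lines of work. The first goes back to \citet{Gru}: a random variable with a log-concave density satisfies $P(X\ge\E X)\ge e^{-1}$. See \citet{LV} for this form, \citet{BM} for IFR variables, and \citet{AKKP} for a discrete counterpart. All log-concave densities have rebound zero.

The second line concerns the conjecture of \citet{Fei} that independent nonnegative $Y_i$ with means at most $1$ satisfy $P(\sum Y_i<\sum\E Y_i+1)\ge e^{-1}$. It was proved by \citet{Fu} and \citet{NW}, using a theorem of \citet{VT}. \citet{Lin} then proved the more general conjecture of Samuels, \citet{HN} refined that result, and \citet{MS} gave a short proof of Feige's inequality. These theorems require a one-sided bound on every summand. Since $\delta(-Y_i)\le\E Y_i$, Feige's inequality is a special case of \eqref{eq:small} with $c=1$. Our hypothesis also admits summands that are unbounded on both sides, and it charges nothing for a DMRD summand of any size. We do not recover the sharper constants that these papers obtain for nonnegative $Y_i$ when $n$ is fixed or $c<1$.

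The proofs of Ling and of Han and Nie are the closest to ours. They compare the logarithm of a tail probability with the gap between a conditional and an unconditional mean, and they modify the summands in ways that do not lower the mean excess over the threshold. We use the same quantities and the same principle. They control each step through the one-sided bound on a summand. In its place, we use a continuous interpolation (Lemma~\ref{lem:key}) and an induction hypothesis that covers all lower quantiles at once.

\subsection{Outline}

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} proves the aggregation inequality. We apply it to the probability of no trade in Section~\ref{sec:performance} and to small deviations in Section~\ref{sec:small}. Section~\ref{sec:conclusions} concludes.

\section{The Model}\label{sec:model}

For an integrable real random variable $X$, write $F_X$ for its distribution function, $\F_X=1-F_X$ for its tail, and $\Lambda_X=-\log\F_X\in[0,\infty]$ for its cumulative hazard. Its MRD function is defined on the whole real line by
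\[
\m_X(r):=\E(X-r\mid X>r)\quad\text{if }\F_X(r)>0,\qquad \m_X(r):=0\quad\text{otherwise}.
\]
Distributions may have atoms and gaps in their support.

The demand level is $\alpha=X_1+\dots+X_n$, where the sources $X_i$ are independent, nonnegative and integrable, and $\mu:=\E\alpha>0$. The supplier has zero marginal cost and chooses $r\ge0$ before $\alpha$ is realized. Under each form of retail competition in Table 1 of \citet{LMK}, the retailers' total order is a fixed multiple of $(\alpha-r)_+$. We normalize this multiple to $1$, so that the supplier maximizes
\begin{equation}\label{eq:profit}
\Pi(r):=r\,\E(\alpha-r)_+ .
\end{equation}
An \emph{optimal price} is any global maximizer $r^*$ of $\Pi$; we do not assume uniqueness. The probability of no trade is $F_\alpha(r^*)$.

\begin{definition}
The \emph{rebound} of an integrable random variable $X$ is
\[
\delta(X):=\sup\{\m_X(r)-\m_X(s): s,r\in\mathbb R,\ s\le r\}\in[0,\infty].
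\]
We call $X$ \emph{DMRD} if $\delta(X)=0$.
\end{definition}

If $X>0$ almost surely, then $\m_X(s)=\E X-s$ for $s\le0$, so this agrees with the usual definition of DMRD on $[0,\infty)$. The rebound is unchanged by translations and scales linearly with $X$.

\begin{remark}\label{rem:rebound}
The function $r\mapsto r+\m_X(r)=\E(X\mid X>r)$ is non-decreasing and at least $\E X$ on $\{\F_X>0\}$. Hence, for $s\le r$ in this set,
\[
\m_X(r)-\m_X(s)\le\E(X\mid X>r)-\E X .
\]
This has two consequences. First, $X\le\E X+b$ almost surely implies $\delta(X)\le b$. Second, $\delta(X)$ is finite if and only if $\m_X(r)$ stays bounded as $r\to\infty$. Thus, bounded distributions, gamma distributions, distributions with log-concave densities, and finite mixtures of these all have finite rebound. The Pareto and lognormal distributions do not.
\end{remark}

\section{Aggregation analysis: the MRD function of a sum}\label{sec:main}

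In this section, random variables are integrable but may take both signs, and $\delta\in[0,\infty)$ is fixed. We may assume that the probability space is atomless.

\subsection{Single Source}

Let $W$ be a standard exponential variable and put $a_X(s):=\inf\{r:\Lambda_X(r)\ge s\}$ for $s>0$. Then $a_X(s)>r$ if and only if $s>\Lambda_X(r)$, and $a_X(W)$ has the distribution of $X$. Define the \emph{tail premium}
\begin{equation}\label{eq:psi}
\Psi_X(x):=\E\bigl(a_X(W)\mid W>x\bigr)-\E X=e^x\int_x^\infty a_X(s)e^{-s}\dd s-\E X,\qquad x\ge0 .
\end{equation}
This is the amount by which the mean of the top fraction $e^{-x}$ of outcomes exceeds the overall mean. It is a centered conditional value-at-risk \citep{RU}. By \eqref{eq:psi}, $\Psi_X(0)=0$ and $\Psi_X$ is absolutely continuous on bounded intervals, with derivative almost everywhere equal to
\[
\psi_X(s):=\E X+\Psi_X(s)-a_X(s)\ge0 .
\]
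Moreover,
\begin{equation}\label{eq:link}
r+\m_X(r)=\E X+\Psi_X\bigl(\Lambda_X(r)\bigr)\qquad\text{whenever }\Lambda_X(r)<\infty .
\end{equation}
We first record three elementary properties.

\begin{lemma}\label{lem:basic}
Let $X$ and $Z$ be independent and let $x\ge0$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\E X+\Psi_X(x)=\max\{\E(X\mid A):P(A)=e^{-x}\}$. In particular, for every $r$,
\begin{equation}\label{eq:demand}
\E(X-r)_+\ge e^{-x}\bigl(\E X+\Psi_X(x)-r\bigr).
\end{equation}
\item $\Psi_{X+Z}(x)\ge\Psi_Z(x)$.
\item Suppose that $P(Z\ge z_0)=e^{-x_0}>0$. Let $Y$ be independent of $X$ and distributed as $Z$ given $Z\ge z_0$. Then $\Psi_{X+Z}(x_0+x)\ge\Psi_Z(x_0)+\Psi_{X+Y}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $x=0$ is trivial. For $x>0$, let $v=a_X(x)$. If $P(A)=e^{-x}$, then
\[
\E[(X-v)\one_A]\le\E(X-v)_+=e^{-x}\bigl(\E X+\Psi_X(x)-v\bigr).
\]
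Equality holds if $\{X>v\}\subseteq A\subseteq\{X\ge v\}$. Such an $A$ exists because $P(X>v)\le e^{-x}\le P(X\ge v)$. For this $A$, the inequality $\E(X-r)_+\ge\E[(X-r)\one_A]$ is \eqref{eq:demand}.

(ii) Realize $Z=a_Z(W)$ with $W$ independent of $X$, and apply (i) to $X+Z$ and $A=\{W>x\}$.

(iii) The event $\{a_Z(W)\ge z_0\}$ agrees almost surely with $\{W>x_0\}$, so $\E Y=\E Z+\Psi_Z(x_0)$. Given $Z\ge z_0$, the sum $X+Z$ is distributed as $X+Y$. By (i), there is therefore an event $A\subseteq\{Z\ge z_0\}$ with $P(A)=e^{-x_0-x}$ and $\E(X+Z\mid A)=\E X+\E Y+\Psi_{X+Y}(x)$. Now apply (i) to $X+Z$.
\end{proof}

The following property is the one that survives aggregation.

\begin{definition}
We write $Z\in\mathcal A_\delta$ if
\begin{equation}\label{eq:class}
\Psi_Z(x)\ge x\bigl(\m_Z(r)-\delta\bigr)\qquad\text{whenever }0\le x\le\Lambda_Z(r)<\infty .
\end{equation}
\end{definition}

For a continuous distribution, \eqref{eq:link} gives $\psi_Z(s)=\m_Z(a_Z(s))$. In that case, $\Psi_Z(x)/x$ is an average of values that the MRD function takes to the left of $r$. Thus \eqref{eq:class} compares $\m_Z(r)$ with averages of earlier values, whereas the rebound compares it with each earlier value.

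\begin{lemma}\label{lem:single}
Suppose that $\delta(X)\le\delta$. There is a non-increasing function $k:(0,\infty)\to[0,\infty)$ such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $k(s)\ge\m_X(r)-\delta$ whenever $0<s<\Lambda_X(r)<\infty$;
\item $\int_u^vk(s)\dd s\le\min\{\Psi_X(v)-\Psi_X(u),\ \Psi_X(v-u)\}$ whenever $0\le u\le v<\infty$.
\end{enumerate}
In particular, $X\in\mathcal A_\delta$.
\end{lemma}

\begin{proof}
Let $0<s<\Lambda_X(r)<\infty$ and $y<a_X(s)$. Then $y<r$ and $\Lambda_X(y)<s$. By \eqref{eq:link} and the monotonicity of $\Psi_X$,
\[
\m_X(r)-\delta\le\m_X(y)\le\E X+\Psi_X(s)-y .
\]
Letting $y\uparrow a_X(s)$ gives $\psi_X(s)\ge\m_X(r)-\delta$. Hence $k(s):=\inf_{0<u\le s}\psi_X(u)$ satisfies (i). The first bound in (ii) follows from $k\le\psi_X$. The second follows from $\int_u^vk\le\int_0^{v-u}k\le\Psi_X(v-u)$. Finally, (i) and (ii) with $u=0$ give \eqref{eq:class}.
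\end{proof}

\subsection{General case with $n$ independent sources}

For a level $M>0$, which will be fixed in each proof, put
\[
g_X(r):=\E\bigl[(X-r-M)\one_{\{X>r\}}\bigr]=\F_X(r)\bigl(\m_X(r)-M\bigr).
\]
This function is right-continuous, and it is positive exactly where $\m_X>M$. For independent $X$ and $Z$, conditioning gives
\begin{equation}\label{eq:conv}
g_{X+Z}(t)=\E\,g_Z(t-X)=\E\,g_X(t-Z).
\end{equation}
The next lemma treats the case in which one summand is nonnegative and has MRD at most $M$ on $[0,\infty)$. The general case will be reduced to it.

\begin{lemma}\label{lem:key}
Let $X$ and $Y$ be independent, with $\delta(X)\le\delta$ and $Y\ge0$. Let $M>0$ and $t\in\mathbb R$. If $\m_Y\le M$ on $[0,\infty)$ and $\m_{X+Y}(t)>M$, then
\[
\Psi_{X+Y}(x)\ge(M-\delta)x\qquad\text{for }0\le x\le\Lambda_{X+Y}(t).
\]
\end{lemma}

\begin{proof}
We interpolate between the event $\{X+Y>t\}$ and the whole space. Realize $X=a_X(W)$ with $W$ independent of $Y$, and let $k$ be as in Lemma~\ref{lem:single}.

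\emph{Step 1: the interpolation.} By \eqref{eq:conv}, $\E\,g_Y(t-X)>0$, while $g_Y(t-X)\le0$ on $\{X\le t\}$. Hence $T:=\Lambda_X(t)$ is finite. For $\tau\in[0,T]$, we have $\{W\le\tau\}\subseteq\{X\le t\}$, and therefore
\begin{equation}\label{eq:trunc}
\E\bigl[g_Y(t-X)\one_{\{W>\tau\}}\bigr]>0 .
\end{equation}
Put $\xi:=\Lambda_X(t-Y)$. Then $0\le\xi\le T$ and $\{X+Y>t\}=\{W>\xi\}$. For $\tau\in[0,T]$, define
\[
A_\tau:=\{W>(\xi-\tau)_+\},\qquad w_\tau:=P(A_\tau\mid Y)=e^{-(\xi-\tau)_+},\qquad q(\tau):=P(A_\tau)=\E w_\tau .
\]
Thus $q(0)=P(X+Y>t)$ and $q(T)=1$. For a function $U$ of $Y$, write $\langle U\rangle_\tau:=\E[w_\tau U]/q(\tau)$, and let $\Cov_\tau$ denote covariance with respect to this average.

\emph{Step 2: two estimates.} Let $B_\tau:=\{\xi>\tau\}$ and
\[
R_\tau:=Y+\E X+\Psi_X(\xi\vee\tau)-t,
\]
where $\vee$ denotes the maximum. The left side of \eqref{eq:trunc} equals $\E[(X+Y-t-M)\one_{\{W>\xi\vee\tau\}}]$. Conditioning on $Y$ turns this into $e^{-\tau}\E[w_\tau(R_\tau-M)]$. On $B_\tau$, \eqref{eq:link} gives $R_\tau=\m_X(t-Y)$, and Lemma~\ref{lem:single}(i) applies. Consequently, for $0<\tau\le T$,
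\begin{equation}\label{eq:two}
\langle R_\tau\rangle_\tau>M,\qquad\text{and}\qquad R_\tau\le k(\tau)+\delta\ \text{ on }B_\tau .
\end{equation}

\emph{Step 3: a differential inequality.} Define
\[
U_\tau:=Y+\int_\tau^{\xi\vee\tau}k(s)\dd s,\qquad V(\tau):=\langle U_\tau\rangle_\tau .
\]
For each value of $Y$, both $w_\tau$ and $U_\tau$ are absolutely continuous in $\tau$, with derivatives $w_\tau\one_{B_\tau}$ and $-k(\tau)\one_{B_\tau}$, respectively. The derivative of $w_\tau U_\tau$ is bounded in absolute value by $Y+\Psi_X(T)+k(\tau)$, which is jointly integrable in $Y$ and $\tau\in[0,T]$. Also, $q\ge e^{-T}$. By Fubini's theorem, $\log q$ and $V$ are absolutely continuous on $[0,T]$, and almost everywhere
\begin{equation}\label{eq:derivatives}
(\log q)'(\tau)=\langle\one_{B_\tau}\rangle_\tau,\qquad
V'(\tau)=\Cov_\tau(U_\tau,\one_{B_\tau})-k(\tau)\langle\one_{B_\tau}\rangle_\tau .
\end{equation}
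Up to a nonrandom constant, $R_\tau-U_\tau$ equals
\[
N_\tau:=\Psi_X(\xi\vee\tau)-\Psi_X(\tau)-\int_\tau^{\xi\vee\tau}k(s)\dd s .
\]
This variable vanishes outside $B_\tau$ and is nonnegative by Lemma~\ref{lem:single}(ii). Hence
\[
\Cov_\tau(N_\tau,\one_{B_\tau})=\langle N_\tau\rangle_\tau\bigl(1-\langle\one_{B_\tau}\rangle_\tau\bigr)\ge0 .
\]
Together with \eqref{eq:two}, this yields
\[
\Cov_\tau(U_\tau,\one_{B_\tau})\le\Cov_\tau(R_\tau,\one_{B_\tau})
=\bigl\langle(R_\tau-\langle R_\tau\rangle_\tau)\one_{B_\tau}\bigr\rangle_\tau
\le\bigl(k(\tau)+\delta-M\bigr)\langle\one_{B_\tau}\rangle_\tau .
\]
In \eqref{eq:derivatives}, the terms with $k(\tau)$ now cancel, and we obtain $V'\le-(M-\delta)(\log q)'$. Since $V(T)=\E Y$ and $q(T)=1$, integration over $[\tau,T]$ gives
\begin{equation}\label{eq:integrated}
V(\tau)\ge\E Y-(M-\delta)\log q(\tau).
\end{equation}

\emph{Step 4: conclusion.} Given $0\le x\le\Lambda_{X+Y}(t)$, choose $\tau$ with $q(\tau)=e^{-x}$, which is possible by continuity. The second bound in Lemma~\ref{lem:single}(ii) gives
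\[
\E(X+Y\mid A_\tau)=\E X+\bigl\langle Y+\Psi_X((\xi-\tau)_+)\bigr\rangle_\tau\ge\E X+V(\tau).
\]
The claim follows from \eqref{eq:integrated} and Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{theorem}[Aggregation inequality]\label{thm:main}
If $Z\in\mathcal A_\delta$, and $X$ is independent of $Z$ with $\delta(X)\le\delta$, then $X+Z\in\mathcal A_\delta$. Consequently, if $X_1,\dots,X_n$ are independent and integrable with $\delta(X_i)\le\delta$ for all $i$, then their sum $S$ satisfies
\begin{equation}\label{eq:main}
\Psi_S(x)\ge x\bigl(\m_S(t)-\delta\bigr)\qquad\text{whenever }0\le x\le\Lambda_S(t)<\infty .
\end{equation}
\end{theorem}

\begin{proof}
The second statement follows from the first by Lemma~\ref{lem:single} and induction. For the first, put $S=X+Z$ and fix $t,x$ with $0\le x\le\Lambda_S(t)<\infty$. Since $\Psi_S\ge0$, we may assume that $\m_S(t)>\delta$. Fix $M\in(\delta,\m_S(t))$ and put $\lambda=M-\delta$. It suffices to prove that $\Psi_S(x)\ge\lambda x$ and then let $M\uparrow\m_S(t)$.

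Let $G:=\{z:\m_Z(z)>M\}$. This set is nonempty because $\m_Z(z)\to\infty$ as $z\to-\infty$, and $\Lambda_Z$ is finite on it. If some $z\in G$ has $\Lambda_Z(z)\ge x$, then Lemma~\ref{lem:basic}(ii) and \eqref{eq:class} give $\Psi_S(x)\ge\Psi_Z(x)\ge\lambda x$, as required.

Assume therefore that $\Lambda_Z<x$ on $G$. Then $z_0:=\sup G$ is finite, and $z_0\notin G$ by the right-continuity of $g_Z$. Subtracting $z_0$ from both $Z$ and $t$, we may assume that $z_0=0$. Choose $z_j\in G$ with $z_j\uparrow0$. Then
\[
\Lambda_Z(z_j)\to x_0:=-\log P(Z\ge0)\le x .
\]
By \eqref{eq:class} at the points $z_j$ and the continuity of $\Psi_Z$, we have $\Psi_Z(x_0)\ge\lambda x_0$. Let $Y$ be independent of $X$ and distributed as $Z$ given $Z\ge0$. By Lemma~\ref{lem:basic}(iii), it remains to prove that
\begin{equation}\label{eq:goal}
\Psi_{X+Y}(x-x_0)\ge\lambda(x-x_0).
\end{equation}

On $[0,\infty)$, we have $\m_Y=\m_Z\le M$. Since $\E\,g_Z(t-X)=g_S(t)>0$, it follows that $P(X>t)>0$. Furthermore,
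\[
e^{-x}\ge P(S>t)\ge e^{-x_0}P(X+Y>t)\ge e^{-x_0}P(X>t),
\]
so that
\begin{equation}\label{eq:range}
0\le x-x_0\le\Lambda_{X+Y}(t)\le\Lambda_X(t)<\infty .
\end{equation}

\emph{Case 1: $\m_X(r)>M$ for some $r\ge t$.} Then $x-x_0\le\Lambda_X(r)<\infty$. Since $X\in\mathcal A_\delta$, Lemma~\ref{lem:basic}(ii) gives $\Psi_{X+Y}(x-x_0)\ge\Psi_X(x-x_0)\ge\lambda(x-x_0)$.

\emph{Case 2: $\m_X\le M$ on $[t,\infty)$.} Then $g_X(t-Z)\le0$ on $\{Z<0\}$. By \eqref{eq:conv},
\[
0<g_S(t)\le\E\bigl[g_X(t-Z)\one_{\{Z\ge0\}}\bigr]=e^{-x_0}g_{X+Y}(t).
\]
Hence $\m_{X+Y}(t)>M$, and Lemma~\ref{lem:key} together with \eqref{eq:range} gives \eqref{eq:goal}.
\end{proof}

At the endpoint $x=\Lambda_S(t)$, inequality \eqref{eq:main} reads
\begin{equation}\label{eq:endpoint}
\E(S\mid S>t)-\E S\ \ge\ \bigl(\m_S(t)-\delta\bigr)\log\frac1{P(S>t)} .
\end{equation}
In economic terms, if trade is rare at some price and the MRD there is still well above $\delta$, then mean demand conditional on trade must lie far above mean demand. The smaller values of $x$ in \eqref{eq:main} are needed for the induction, and they also yield the sharp constants below.

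\section{Market Performance}\label{sec:performance}

We return to the market of Section~\ref{sec:model} and assume throughout that $\delta:=\max_i\delta(X_i)<\infty$. Functions without a subscript refer to the total demand $\alpha$.

\subsection{Optimal wholesale prices}

For continuous distributions, the fixed point equation in the next lemma is Theorem 3.2(a) of \citet{LMK}. We include its proof because we allow atoms.

\begin{lemma}\label{lem:price}
For all $r\ge0$, we have $\m(r)\le\mu+\delta$. An optimal price exists, and every optimal price satisfies $r^*=\m(r^*)$. In particular, $0<r^*\le\mu+\delta$ and $\Pi(r^*)=(r^*)^2\F(r^*)$.
\end{lemma}

\begin{proof}
The bound on $\m(r)$ is immediate if $\F(r)\in\{0,1\}$. Otherwise, \eqref{eq:main} and the nonnegativity of $\alpha$ give
\[
x\bigl(\m(r)-\delta\bigr)\le\Psi(x)\le\mu(e^x-1)\qquad\text{for }0<x\le\Lambda(r).
\]
Divide by $x$ and let $x\downarrow0$.

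The expected demand $D(r):=\E(\alpha-r)_+=\m(r)\F(r)$ therefore satisfies $D'=-\F\le-D/(\mu+\delta)$ almost everywhere on $[0,\infty)$, and so it decays exponentially. Hence the continuous function $\Pi$ attains its maximum, which is positive. At a maximizer $r^*>0$, the one-sided derivatives satisfy
\[
0\le\Pi'_-(r^*)=D(r^*)-r^*P(\alpha\ge r^*)\le D(r^*)-r^*\F(r^*)=\Pi'_+(r^*)\le0 .
\]
Thus $r^*\F(r^*)=D(r^*)>0$, which proves the remaining claims.
\end{proof}

\subsection{Probability of no-trade}

\begin{theorem}\label{thm:notrade}
Let $\alpha$ be a sum of finitely many independent nonnegative sources, with total mean $\mu\in(0,\infty)$ and largest rebound $\delta<\infty$. Then every maximizer $r^*$ of \eqref{eq:profit} satisfies
\[
F(r^*)\le1-\beta(\delta/\mu),
\]
with $\beta$ as in \eqref{eq:beta}. For every $\mu>0$ and $\delta\ge0$, equality is attained at an optimal price of a market with a single, continuously distributed source.
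\end{theorem}

\begin{proof}
Let $p=\F(r^*)$ and $\lambda=r^*-\delta$. By Lemma~\ref{lem:price}, $\lambda=\m(r^*)-\delta\le\mu$. For any $x\ge0$, compare $r^*$ with the price $(\mu+\Psi(x))/2$. By \eqref{eq:demand},
\begin{equation}\label{eq:deviation}
(\lambda+\delta)^2p=\Pi(r^*)\ge\tfrac14e^{-x}\bigl(\mu+\Psi(x)\bigr)^2 .
\end{equation}
Define
\[
b(v):=\Bigl(\frac{v}{v+\delta}\Bigr)^2e^{\mu/v-2},\qquad \mu/2\le v\le\mu .
\]
We claim that $p\ge\min b$. If $\lambda\le\mu/2$, then \eqref{eq:deviation} with $x=0$ gives $p\ge b(\mu/2)$. If $\lambda>\mu/2$, put $x=2-\mu/\lambda>0$. When $x>\Lambda(r^*)$, we have $p>e^{-x}\ge b(\lambda)$ directly. When $x\le\Lambda(r^*)$, Theorem~\ref{thm:main} gives $\mu+\Psi(x)\ge\mu+\lambda x=2\lambda$, and \eqref{eq:deviation} yields $p\ge b(\lambda)$. This proves the claim.

The derivative of $\log b$ has the sign of $(2\delta-\mu)v-\mu\delta$. This affine function is negative at $v=\mu/2$ and equals $\mu(\delta-\mu)$ at $v=\mu$. Hence $b$ is minimized at
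\[
v=\mu\quad\text{if }\delta\le\mu,\qquad v=\frac{\mu\delta}{2\delta-\mu}\quad\text{if }\delta>\mu .
\]
In both cases, substitution gives $b(v)=\beta(\delta/\mu)$.

For tightness, take this minimizer $v$ and let
\[
\F(r)=
\begin{cases}
1, & r\le\mu-v,\\
e^{-(r-\mu+v)/v}, & \mu-v\le r\le v,\\
e^{\mu/v-2}\,v^2/r^2, & v\le r\le v+\delta,\\
b(v)\,e^{-(r-v-\delta)/(v+\delta)}, & r\ge v+\delta .
\end{cases}
\]
Integrating from the right shows that $\m(r)$ equals $\mu-r$, $v$, $r$ and $v+\delta$ on the four intervals, respectively. The source is therefore nonnegative and continuous, with mean $\mu$ and rebound $\delta$. Since $\Pi'(r)=(\m(r)-r)\F(r)$, the optimal prices form the interval $[v,v+\delta]$. At $r^*=v+\delta$, we have $\F(r^*)=b(v)$.
\end{proof}

\begin{remark}
The third piece of the extremal distribution is a constant-profit segment of the kind described in Remark 3.3 of \citet{LMK}. Tightness does not depend on the resulting tie between prices. If the scale of the last exponential piece is raised by $\epsilon>0$, then $v+\delta+\epsilon$ becomes the unique optimal price. As $\epsilon\downarrow0$, the mean, the rebound and the no-trade probability converge to their original values.
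\end{remark}

For DMRD sources, more is true. The probability of trade is controlled at every price by the price elasticity of expected demand, $\varepsilon(r)=r/\m(r)$.

\begin{corollary}\label{cor:dmrd}
If $\alpha$ is a sum of independent nonnegative DMRD sources, then $\F(r)\ge e^{-\varepsilon(r)}$ for every $r\ge0$ with $\F(r)>0$. In particular, $F(r)\le1-e^{-1}$ at every positive solution of $r=\m(r)$.
\end{corollary}

\begin{proof}
By \eqref{eq:endpoint} and Lemma~\ref{lem:price} with $\delta=0$, we have $\m(r)\Lambda(r)\le r+\m(r)-\mu\le r$.
\end{proof}

An exponential source gives equality at every price. Example~\ref{ex:gap} shows that the corollary covers markets outside both the DMRD and the DGMRD class. Example~\ref{ex:dependent} shows that independence cannot be dropped.

\begin{example}[DMRD sources with a gap]\label{ex:gap}
Let $n\ge2$ and let $W_1,\dots,W_n$ be independent standard exponential variables. Put $X_i=W_i$ if $W_i\le1/n$, and $X_i=1+1/n$ otherwise. The MRD function of $X_i$ equals $1$ on $[0,1/n]$ and then decreases linearly to $0$. Thus each source is DMRD with mean $1$, and $\mu=n$.

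The total $\alpha$ exceeds $n$ exactly when all sources take their largest value, in which case $\alpha=n+1$. Hence
\[
P(\alpha\ge\mu)=P(\alpha>\mu)=e^{-1},\qquad\m(n)=1 .
\]
For values of $\alpha$ just below $n$, exactly one source is below its largest value. The density of $\alpha$ thus has left limit $n/e$ at $n$, and the hazard rate $\mathrm h$ has left limit $n$. Since $\m'=\mathrm h\m-1$, the left derivative of $\m(r)/r$ at $r=n$ is $(n(n-1)-1)/n^2>0$. So $\alpha$ is not DGMRD, and in particular not DMRD. By continuity, this persists if each atom is replaced by a sufficiently narrow uniform distribution with the same mean, a change that keeps the sources DMRD.
\end{example}

\begin{example}[Dependent exponential sources]\label{ex:dependent}
Let $B$ be an event of probability $e^{-2}$. Given $B$, draw $W_1,\dots,W_n$ independently from the standard exponential distribution conditioned on $(2,\infty)$. Given its complement, draw them independently from the same distribution conditioned on $[0,2]$. Each source $X_i=W_i/n$ is exponential, and hence DMRD.

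As $n\to\infty$, the total $\alpha_n$ converges in $L^2$ to a variable $\alpha_\infty$ of mean $1$, which equals $3$ on $B$ and a constant below $1$ elsewhere. The profit functions converge uniformly, because they differ from their limit by at most $\E[(\alpha_n\vee\alpha_\infty)|\alpha_n-\alpha_\infty|]$. The limit is $\max\{r(1-r),\,e^{-2}r(3-r),\,0\}$. Since $9e^{-2}>1$, its unique maximizer is $3/2$. Hence the optimal prices converge to $3/2$, and the no-trade probability converges to $1-e^{-2}>1-e^{-1}$.
\end{example}

\section{Small Deviations from Mean Demand}\label{sec:small}

We now apply Theorem~\ref{thm:main} at thresholds close to the mean. The summands may again take both signs.

\begin{theorem}\label{thm:small}
Let $X_1,\dots,X_n$ be independent integrable real random variables with sum $S$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\delta\in(0,\infty)$ and $\delta(X_i)\le\delta$ for all $i$, then
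\[
P(S>\E S-c\delta)\ge
\begin{cases}
ce^{-c}, & 0<c\le1,\\
e^{-1}, & c\ge1 .
\end{cases}
\]
\item If all $X_i$ are DMRD, then $P(S\ge\E S)\ge e^{-1}$.
\end{enumerate}
The bound in (i) is best possible for every $c>0$. For every $n$, the bound in (ii) is attained by identically distributed summands.
\end{theorem}

\begin{proof}
(i) By scaling and monotonicity, we may assume that $\delta=1$ and $c\le1$. Put $t=\E S-c$, $p=P(S>t)>0$ and $\lambda=\m_S(t)-1$. Then
\[
(\lambda+1)p=\E(S-t)_+\ge c .
\]
If $\lambda\le c$, this gives $p\ge c/(1+c)\ge ce^{-c}$. If $\lambda>c$, put $x=1-c/\lambda\in(0,1)$. When $x>\Lambda_S(t)$, we have $p>e^{-1}\ge ce^{-c}$. When $x\le\Lambda_S(t)$, inequalities \eqref{eq:demand} and \eqref{eq:main} give
\[
(\lambda+1)p\ge e^{-x}(c+\lambda x)=\lambda e^{c/\lambda-1}.
\]
With $u=c(1+1/\lambda)$, this reads $p\ge ce^{-c}\,e^{u-1}/u$, and the claim follows from $e^{u-1}\ge u$.

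(ii) Apply (i) with $c=1$ and let $\delta\downarrow0$.

For sharpness in (i) with $\delta=1$ and $c<1$, put $\lambda=c/(1-c)$ and consider one nonnegative variable with
\[
\F_X(r)=
\begin{cases}
e^{-r/\lambda}, & 0\le r<c\lambda,\\
ce^{-c}\,e^{-(r-c\lambda)/(\lambda+1)}, & r\ge c\lambda .
\end{cases}
\]
Since $c(\lambda+1)=\lambda$, its MRD function equals $\lambda$ on $[0,c\lambda)$ and $\lambda+1$ thereafter. Thus $\delta(X)=1$, $\E X-c=c\lambda$, and $P(X>\E X-c)=ce^{-c}$. For $c\ge1$, an exponential variable with mean $\mu\ge c$ gives $P(X>\mu-c)=e^{c/\mu-1}$, which tends to $e^{-1}$ as $\mu\to\infty$. Equality in (ii) holds for an exponential variable if $n=1$, and for the sources of Example~\ref{ex:gap} if $n\ge2$.
\end{proof}

With one log-concave summand, part (ii) is the dimension-free form of Gr\"unbaum's inequality. With $X_i=-Y_i$, where $Y_i\ge0$ and $\E Y_i\le1$, Remark~\ref{rem:rebound} gives $\delta(X_i)\le1$, and part (i) with $c=1$ is Feige's inequality. The theorem allows both kinds of summands in the same sum, together with any others of rebound at most $1$. It also shows that $\delta$ is the smallest margin below the mean that guarantees probability $e^{-1}$. Table~\ref{tab:summary} collects the bounds.

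\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
\textbf{Independent sources} & \textbf{Event} & \textbf{Sharp lower bound}\\
\midrule
Nonnegative, DMRD & trade at price $r$, if $\F(r)>0$ & $e^{-\varepsilon(r)}$\\
Nonnegative, largest rebound $\delta$ & trade at an optimal price & $\beta(\delta/\mu)$\\
Real, DMRD & $S\ge\E S$ & $e^{-1}$\\
Real, rebounds at most $\delta>0$ & $S>\E S-c\delta$, with $0<c\le1$ & $ce^{-c}$\\
\bottomrule
\end{tabular}
\caption{Probability bounds for any finite number of independent integrable sources with finite rebounds. Optimal prices refer to a supplier with zero marginal cost.}
\label{tab:summary}
\end{table}

\section{Conclusions}\label{sec:conclusions}

Adding independent DMRD sources can destroy the monotonicity of both the MRD function and the price elasticity, but it preserves the no-trade bound $1-e^{-1}$. For sources with finite rebounds, the exact worst case is a function of one ratio: the largest individual rebound divided by total mean demand. Both facts follow from an averaged bound on the MRD function that is preserved under aggregation. The same bound places the $1/e$ inequalities of Gr\"unbaum and Feige under one hypothesis.

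For a supplier, this means that independent sources can be assessed one at a time. The resulting guarantee is a worst case over all ways of dividing demand among sources, so it is conservative when there are many sources of comparable size. It does not cover Pareto or lognormal sources. We also leave open whether a sum of independent nonnegative DMRD sources always has a unique optimal price; our bounds hold at every optimal price.

\begin{thebibliography}{99}

\bibitem[Ai et~al.(2026)]{AKKP}
J.~Ai, V.~Karagiannis, O.~Ku\v{z}elka, and C.~Pelekis. On the probability that a discrete IFR random variable exceeds its mean. arXiv:2610.24726, 2026.

\bibitem[Barlow and Marshall(1964)]{BM}
R.~E. Barlow and A.~W. Marshall. Bounds for distributions with monotone hazard rate, I. \emph{Annals of Mathematical Statistics}, 35:1234--1257, 1964.

\bibitem[Barlow et~al.(1963)]{BMP}
R.~E. Barlow, A.~W. Marshall, and F.~Proschan. Properties of probability distributions with monotone hazard rate. \emph{Annals of Mathematical Statistics}, 34:375--389, 1963.

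\bibitem[Block and Savits(1976)]{BS}
H.~W. Block and T.~H. Savits. The IFRA closure problem. \emph{Annals of Probability}, 4:1030--1032, 1976.

\bibitem[Bondesson(1983)]{Bon}
L.~Bondesson. On preservation of classes of life distributions under reliability operations: some complementary results. \emph{Naval Research Logistics Quarterly}, 30:443--447, 1983.

\bibitem[Feige(2006)]{Fei}
U.~Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM Journal on Computing}, 35:964--984, 2006.

\bibitem[Fu et~al.(2026)]{Fu}
W.~Fu, Y.~Han, G.~Wang, J.~Yan, P.~Zhang, and Z.~Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980, 2026.

\bibitem[Gr\"unbaum(1960)]{Gru}
B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10:1257--1261, 1960.

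\bibitem[Han and Nie(2026)]{HN}
Y.~Han and Z.~Nie. A sharp refinement of Samuels' inequality via cap moves. arXiv:2608.22816, 2026.

\bibitem[Leonardos and Melolidakis(2020)]{LM}
S.~Leonardos and C.~Melolidakis. A class of distributions for linear demand markets. arXiv:1805.06327, version of March 2020.

\bibitem[Leonardos et~al.(2022)]{LMK}
S.~Leonardos, C.~Melolidakis, and C.~Koki. Monopoly pricing in vertical markets with demand uncertainty. \emph{Annals of Operations Research}, 315, 2022. arXiv:1709.09618.

\bibitem[Ling(2026)]{Lin}
Z.~Ling. On Samuels' conjecture. arXiv:2608.18392, 2026.

\bibitem[Lov\'asz and Vempala(2007)]{LV}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30:307--358, 2007.

\bibitem[Milojevi\'c and Sudakov(2026)]{MS}
A.~Milojevi\'c and B.~Sudakov. Perfect matchings in hypergraphs and Feige's inequality. arXiv:2610.10380, 2026.

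\bibitem[Nie and Wei(2026)]{NW}
Z.~Nie and J.~Wei. On Feige's conjecture. arXiv:2607.24528, 2026.

\bibitem[Rockafellar and Uryasev(2002)]{RU}
R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. \emph{Journal of Banking \& Finance}, 26:1443--1471, 2002.

\bibitem[Sengupta and Das(2016)]{SD}
D.~Sengupta and S.~Das. Sharp bounds on DMRL and IMRL classes of life distributions with specified mean. Technical Report ASU/2016/2, Indian Statistical Institute, 2016.

\bibitem[Vlassis and Thomas(2026)]{VT}
N.~Vlassis and P.~S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.

\end{thebibliography}
\end{document}
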